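# On priors that turn Bayesian evidence into cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** LaMont and Wiggins proposed choosing a sample-size-dependent prior so that the Gibbs entropy, the gap between the log evidence and the leave-one-out score, has mean zero. We study when the entropy can be made to vanish. Our asymptotic results concern compact models that satisfy a compactness condition on Hellinger secants and a moment condition on likelihood ratios. These include normal mixtures and analytic neural networks with bounded parameters and inputs. Every such model has *balanced* priors, which keep the mean entropy bounded and learn at rate $1/N$ uniformly. Among balanced priors, the entropy can tend to zero in mean square, uniformly on a set of true distributions, if and only if every blow-up of the model along that set is a linear space. The prior is then locally forced to be the Jeffreys measure with the Akaike weight, and the evidence reproduces AIC. At a fixed sample size $N\ge2$, we show that for two classes of models closed under noise, the only priors with mean entropy exactly zero on the whole model are point masses. One of these models is the biased coin.

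## I. Introduction

Statistical models are commonly compared by their Bayesian evidence or by cross-validation, and the two scores can disagree sharply. In the thermodynamic correspondence of LaMont and Wiggins [1], they play the roles of a free energy and an average energy. Their difference is a Gibbs entropy $S$. In this paper we ask for which models a prior can remove the difference, and what such a prior must look like.

### A. Prior selection

The *generalized principle of indifference* (GPI) asks for an unnormalized prior, depending on the sample size $N$, under which $S$ has mean zero at every parameter value [1, 2]. For a regular model of dimension $k$ with Fisher information $I$, a Laplace approximation gives the solution

$$w=(N/2\pi)^{k/2}\,e^{-k}\sqrt{\det I}.\tag{1}$$

This is the Jeffreys prior, weighted so that the evidence reproduces the Akaike information criterion (AIC).

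Is this solution forced? The calculation assumes that the prior is smooth on the scale $N^{-1/2}$, which an $N$-dependent prior need not be. Other solutions do exist: a unit point mass has $S=0$ for every dataset, although it learns nothing. We therefore consider priors that keep the mean entropy bounded and learn at rate $1/N$, and we assume nothing about their form. We show that Eq. (1) is then locally unique to leading order at regular points.

### B. Singular models and unknown dimension

The larger ambition of Refs. [1, 2] was an objective prior for singular models and for models of unknown dimension. Under two hypotheses on the model, which allow singularities, and for the priors just described, we find a dichotomy. The entropy can always be kept bounded. It can be made to vanish in mean square exactly where the model looks like a linear space under magnification. This excludes boundaries, crossings, redundant mixture components and unused hidden units.

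### C. Outline

Sec. II gives the definitions and hypotheses. Sec. III states the results and applies them to examples. Sec. IV discusses earlier work and the limits of the results. The proofs are in the appendices.

## II. Methods

### A. Entropy and generalization error

The observations $X^N=(X_1,\dots,X_N)$ are independent and identically distributed on a standard Borel space. A *prior* is a finite nonzero measure $w$ on the model. The evidence and the leave-one-out prediction are

$$Z(x^N)=\int\prod_i q(x_i|\theta)\,w(d\theta),\qquad q(x_i|x^{\ne i})=\frac{Z(x^N)}{Z(x^{\ne i})}.$$

The Gibbs entropy of Ref. [1] is

$$S=\log Z(x^N)-\sum_{i=1}^N\log q(x_i|x^{\ne i}).\tag{2}$$

We write $\bar S(p)$ for its mean when the data have density $p$, and $\bar S(\theta)$ when $p=q(\cdot|\theta)$. The generalization error is

$$G(\theta)=\mathbb E_\theta\log\frac{q(X_N|\theta)}{q(X_N|X^{\ne N})}\ge0.$$

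### B. Models

These quantities depend only on the measure that the prior induces on distributions. We therefore label each density $q$ by $\theta=2\sqrt q$ in the Hilbert space $H=L^2(dx)$. We write $|h|$ for the norm of $H$, $h\cdot h'$ for its inner product and $B(h,r)$ for closed balls. On a regular family this norm induces the Fisher metric.

Except in Sec. III E, a *model* is a compact set $\Theta\subset H$ of positive densities, with more than one point, that satisfies two hypotheses.

**(A1)** The unit secants $(\theta-\theta')/|\theta-\theta'|$, for distinct $\theta,\theta'\in\Theta$, form a relatively compact subset of $H$.

**(A2)** There is a finite function $M$, with $\sup_\theta\mathbb E_\theta M^p<\infty$ for every $p\ge1$, such that

$$|\log q(x|\theta)-\log q(x|\theta')|\le M(x)\,|\theta-\theta'|.$$

Appendix G verifies both hypotheses for:

- any compact subset, however singular, of the interior of a minimal exponential family;
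- mixtures of at most $m$ unit-variance normal densities with means in a compact interval;
- Gaussian regression on a real-analytic function, with parameters and uniformly distributed inputs in compact boxes. Tanh networks are an example.

### C. Flatness

Let $\mathcal C$ be the closed cone generated by the secants. By (A1), its closed bounded subsets are compact. Every sequence of closed subsets of $\mathcal C$ containing $0$ therefore has a subsequence that converges in the Kuratowski sense, that is, in Hausdorff distance locally.

Let $\Gamma\subset\Theta$ be nonempty. A *blow-up along* $\Gamma$ is a limit of sets $(\Theta-\theta_j)/r_j$ with $\theta_j\in\Gamma$ and $r_j\to0$. We call $\Theta$ *flat along* $\Gamma$ if every such blow-up is a linear subspace. Each $\theta\in\Gamma$ then has a well-defined local dimension $k(\theta)$ (Appendix E).

For $\Gamma=\Theta$, this is the vanishing Reifenberg flatness of geometric measure theory [3]. A regular model is flat along every compact set of interior points.

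## III. Results

### A. Bounded entropy counts distinguishable distributions

We call a sequence of priors $(w_N)$ *balanced* if

$$\limsup_{N\to\infty}\ \sup_{\theta\in\Theta}\big(|\bar S(\theta)|+N\,G(\theta)\big)<\infty .$$

The first term is automatically bounded if the GPI holds uniformly on $\Theta$. The second excludes priors that do not learn.

**Theorem 1.** *Assume (A1) and (A2). A sequence $(w_N)$ is balanced if and only if there are $R,c,C>0$ such that*

$$c\le w_N\big(B(\theta,R/\sqrt N)\big)\le C\tag{3}$$

*for all $\theta\in\Theta$ and all large $N$. In particular, unit masses on a maximal $N^{-1/2}$-separated subset of $\Theta$ form a balanced sequence. The total mass of any balanced sequence is within constant factors of the size of that subset.*

Up to constant factors, then, the counting interpretation of Ref. [1] holds even at singularities.

### B. Vanishing entropy requires a flat model

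Model selection depends on those constant factors. Our main theorem says when the entropy fixes them.

**Theorem 2.** *Assume (A1) and (A2), and let $\Gamma\subset\Theta$ be nonempty.*

*(i) For a balanced sequence and any fixed $\eta>0$, the following conditions are equivalent.*

- *(a) $\sup_{\theta\in\Gamma}\mathbb E_\theta S^2\to0$.*
- *(b) $\bar S(p)\to0$ uniformly over the densities $p$ that satisfy $\chi^2(p\,\|\,q(\cdot|\theta))\le\eta/N$ for some $\theta\in\Gamma$.*

*We call a balanced sequence with these properties* indifferent on $\Gamma$.

*(ii) A sequence indifferent on $\Gamma$ exists if and only if $\Theta$ is flat along $\Gamma$. A single sequence serves for all such $\Gamma$.*

*(iii) Every sequence indifferent on $\Gamma$ has the following limits, uniformly in $\theta\in\Gamma$, with $k=k(\theta)$:*

$$w_N\big(B(\theta,r/\sqrt N)\big)\to(2\pi)^{-k/2}e^{-k}\,\omega_kr^k\quad\text{for each }r>0,$$

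$$\mathbb E_\theta\Big(\log Z(X^N)-\max_{\theta'\in\Theta}\log q(X^N|\theta')+k\Big)^2\to0,\qquad N\,G(\theta)\to\frac k2 .$$

*Here $\omega_k$ is the volume of the unit ball in $\mathbb R^k$, and $\omega_0=1$.*

Condition (a) says that evidence and cross-validation give the same score on typical data. Condition (b) is the GPI, imposed also on truths that $N$ samples cannot reliably distinguish from $\Gamma$. The three limits in (iii) are Eq. (1), AIC and the equipartition law.

At many points it is enough to impose the GPI on the model itself, as in Ref. [1].

**Corollary 1.** *Assume (A1) and (A2). Suppose that $(\Theta-\theta)/r\to T$ as $r\to0$, and that $T$ has nonempty interior in a finite-dimensional subspace $H_0\supset T$. If a balanced sequence has $\bar S\to0$ uniformly on a neighborhood of $\theta$ in $\Theta$, then it is indifferent on $\{\theta\}$, and $T=H_0$.*

### C. The mechanism

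After magnification by $\sqrt N$, the model becomes a blow-up $T$ and the prior becomes a measure $\nu$ on $T$. The log-likelihood ratio becomes $W(h)-|h|^2/2$, where $W$ is the centered Gaussian process with covariance $h\cdot h'$. Put

$$\mathcal Z_\infty=\int e^{W(h)-|h|^2/2}\,\nu(dh),$$

and let $\langle\cdot\rangle$ denote the corresponding posterior average. Appendix C shows that the entropy becomes

$$S_\infty=\log\mathcal Z_\infty-\langle W(h)\rangle+\langle|h|^2\rangle-\tfrac12|\langle h\rangle|^2.\tag{4}$$

For an affine subspace $L$ of dimension $k<\infty$, let $\nu_L$ be $(2\pi)^{-k/2}e^{-k}$ times Lebesgue measure on $L$. For $k=0$ this is a unit point mass.

**Theorem 3.** *Let $T$ be a blow-up of a model satisfying (A1). Let $\nu$ be a nonzero positive measure on $T$ such that $\nu(B(0,r))$ grows at most polynomially. Then $S_\infty=0$ almost surely if and only if $\nu=\nu_L$ for a finite-dimensional affine subspace $L\subset T$.*

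When $T\subset\mathbb R^d$, write $W(h)=x\cdot h$ and $u(x)^2=e^{-|x|^2/2}\mathcal Z_\infty$. The condition $S_\infty=0$ is then the logarithmic Schrödinger equation

$$2\Delta u+u\log u^2+d\,u=0 .$$

This equation has many positive solutions, including periodic ones close to the constant solution. Theorem 3 identifies those that come from a prior. The reason for the rigidity is that the equation forbids complex zeros of the partition function.

### D. Examples

#### 1. A boundary

*Model:* A minimal exponential family, with its parameter restricted to a compact convex body in the interior of the natural domain.

*Analysis:* Corollary 1 applies at every point. At an interior point it forces Eq. (1). At a boundary point $T\ne H_0$. Hence no sequence of priors has both $\sup_\Theta NG=O(1)$ and $\sup_\Theta|\bar S|\to0$.

#### 2. Mixtures and neural networks

*Model:* The normal mixture of Sec. II B, at a true density $q$ with fewer than $m$ components.

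*Analysis:* We can add a small amount of a normal density $\phi_b$ with any allowed mean $b$. Every blow-up therefore contains the directions $(\phi_b-q)/\sqrt q$, which span an infinite-dimensional space. A linear subspace of $\mathcal C$ is finite-dimensional, so the model is not flat at $q$. No balanced sequence makes evidence and cross-validation agree there in the sense of (a).

The same argument applies to a network $\sum_ja_j\tanh(b_jz)$ with an unused unit. The functions $\tanh(bz)$, $b>0$, are linearly independent.

#### 3. Unknown dimension

*Model:* A union of families carrying a single prior, as in Ref. [2].

*Analysis:* Suppose that two smooth families meet and neither tangent space contains the other. Their union is not flat at the meeting point, so no sequence is indifferent there. For nested families, the Lindley–Bartlett paradox is reversed: the smaller model is rejected even when it is true.

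**Corollary 2.** *Assume (A1) and (A2), and let $(w_N)$ be indifferent on $\{\theta\}$. Let $\Theta'\ni\theta$ be a compact submodel that is flat at $\theta$ with dimension less than $k(\theta)$. Under $\theta$, the posterior probability of $\Theta'$ tends to zero in probability.*

Ref. [1] imposes the GPI on each family separately, and Theorem 2 supports the resulting weights at regular points. Corollary 2 shows that the sum of these priors is not itself indifferent at the nested family.

### E. Exact indifference at finite sample size

We now drop (A1), (A2) and balancedness, and impose only the exact condition $\bar S=0$ on the model. We consider two classes of models.

**(D)** The sample space is finite. The model is mapped into itself by the transition kernels of some irreducible continuous-time Markov chain. Priors are required to have $Z(x^N)>0$ for all $x^N$, so that $S$ is defined.

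**(G)** An observation is a pair $(z,y)$. The input $z$ has a fixed law, and $y=v+g\in\mathbb R^d$ with $g$ independent standard normal. The parameter specifies, measurably, the law of $v$ given $z$. The vectors $v$ are uniformly bounded, and the model is closed under $v\mapsto e^{-t}v$ for $t\ge0$.

Class (D) contains the biased coin, all categorical models, and latent class models with any fixed number of classes. Class (G) contains unit-variance normal mixtures with means in a centered ball. It also contains bounded regression networks whose linear output layer may be scaled down.

**Theorem 4.** *Let the model be of class (D) or (G), and fix $N\ge2$. If $\bar S(\theta)=0$ for every $\theta$ in the model, then the prior is a unit mass on a single distribution.*

The exact solutions found in Ref. [1] are for noncompact models outside these two classes.

## IV. Discussion

### A. Comparison with existing approaches

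Stone showed that AIC and cross-validation agree asymptotically in regular models [4]. Burnham and Anderson observed that an $N$-dependent prior yields the Akaike weights [5]. References [1, 2] obtained Eq. (1) by the Laplace method and solved several symmetric models exactly. Theorem 2 supplies the converse, and identifies where a solution exists.

Fong and Holmes expressed the log evidence as a sum of leave-$p$-out scores [6]. Watanabe found the asymptotics of evidence and of cross-validation in singular models with a fixed prior [7, 8]. Our Eq. (B3) is his cumulant expansion, made uniform over truths and over priors that vary with $N$. We know of no earlier existence or uniqueness theorem for the GPI in general models.

Several other ingredients have precedents.

- Tangent cones govern likelihood ratios at irregular points [9], and hypotheses on normalized secants are standard for mixtures [10].
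- Priors built from packings appear in Ref. [11].
- The step from a zero-free transform to a Gaussian law is the one in Cramér's decomposition theorem [12]. Zhang recently used complex zeros to characterize Gaussian priors through their mean-square error [13].
- For a normalized prior, the prior average of $-\bar S$ is Han's dual total correlation (see Ref. [14]). The proof of Theorem 4 adapts heat-flow monotonicity for Loomis–Whitney and Brascamp–Lieb inequalities [15].

### B. Limitations

The asymptotic theorems give no rates of convergence and concern balanced priors only. At a general singularity, Theorem 2 uses the mean-square condition or the mean condition at nearby truths. Corollary 1 reduces this to the mean condition on the model when the tangent cone has interior in its span. For other cones, we have not decided whether that weaker condition can be met asymptotically.

### C. Conclusion

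Under (A1) and (A2), and among priors that learn uniformly at rate $1/N$, bounded Gibbs entropy counts distinguishable distributions up to constants. For these balanced priors, vanishing entropy forces both the Jeffreys measure and the Akaike penalty, and is possible only where the model is flat. Evidence can thus be made to match cross-validation only where both reduce to AIC.

## Appendix A: Likelihood bounds

Constants below do not depend on $N$ or $\theta$. Fix $\theta\in\Theta$ and let $T_N=\sqrt N(\Theta-\theta)$. For $h\in T_N$ put

$$\lambda_h(x)=\log\frac{q(x|\theta+h/\sqrt N)}{q(x|\theta)},\qquad\Lambda(h)=\sum_i\lambda_h(X_i),$$

with the data drawn from $\theta$. By (A2), $|\lambda_h-\lambda_{h'}|\le M|h-h'|/\sqrt N$.

By (A1), there is an orthogonal projection $P$ of finite rank $D$ with $|Pu|\ge1/2$ for all unit secants $u$. An $\epsilon$-separated subset of $T_N$ lying in a ball of radius $r$ therefore has at most

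$$(1+4r/\epsilon)^D\tag{A.1}$$

points. The same holds in any blow-up. Linear subspaces of $\mathcal C$ have dimension at most $D$.

**Lemma 1.** *There is a random variable $V\ge0$, each of whose moments is bounded uniformly in $N$ and $\theta$, such that*

$$-V-C|h|^2\le\Lambda(h)\le V-|h|^2/8\qquad(h\in T_N).\tag{A.2}$$

*On bounded sets, $\Lambda$ is equicontinuous in probability, uniformly in $N$ and $\theta$. On any blow-up, $W(h)-|h|^2/2$ has a continuous version with the same properties.*

*Proof.* The Kullback–Leibler divergence satisfies

$$\|\sqrt q-\sqrt{q'}\|^2\le \mathrm{KL}(q\|q')\le\int(q-q')\log\frac q{q'}\le\frac12\int(q+q')\log^2\frac q{q'}.$$

Hence $|h|^2/4\le-\mathbb E\Lambda(h)\le C|h|^2$.

Let $\tilde\Lambda=\Lambda-\mathbb E\Lambda$. The Marcinkiewicz–Zygmund inequality gives $\|\tilde\Lambda(h)-\tilde\Lambda(h')\|_p\le C_p|h-h'|$ for $p\ge2$. We use the standard chaining bound [16, Thm. 2.2.4]. For a separable process with such increments, on a set with packing numbers $n(\epsilon)$, it states that

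$$\Big\|\sup_{|h-h'|\le\delta}|\tilde\Lambda(h)-\tilde\Lambda(h')|\Big\|_p\le C_p\Big(\int_0^an(\epsilon)^{1/p}d\epsilon+\delta\,n(a)^{2/p}\Big)$$

for all $a,\delta>0$. With Eq. (A.1) and $p>D$, this gives equicontinuity of $\tilde\Lambda$ and $\|\sup_{|h|\le r}|\tilde\Lambda|\|_p\le C_pr$.

Summing over dyadic $r$ shows that $\Xi=\sup_h|\tilde\Lambda(h)|/(1+|h|)^{3/2}$ has bounded moments. Young's inequality then gives Eq. (A.2) with $V=C(1+\Xi^4)$.

It remains to control the increments of the mean. Write $q_h$ for the density labeled by $h$. Then

$$\mathbb E[\Lambda(h)-\Lambda(h')]=N\,\mathrm{KL}(q_h\|q_{h'})+N\int(q_0-q_h)(\lambda_h-\lambda_{h'}).$$

By Cauchy–Schwarz this is $O(|h-h'|^2+|h||h-h'|)$. The process $W$ satisfies the same increment bounds as $\tilde\Lambda$, so the same chaining applies to it. ∎

## Appendix B: Proof of Theorem 1

Let $\nu_N$ be the image of $w_N$ on $T_N$. Put $\mathcal Z=\int e^\Lambda d\nu_N$, and let $\langle\cdot\rangle$ be the posterior average. Since $1/q(x_i|x^{\ne i})$ is the posterior mean of $1/q(x_i|\cdot)$,

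$$S=\log\mathcal Z+Y,\qquad Y=\sum_i\log\langle e^{-\lambda_h(X_i)}\rangle,\qquad\mathbb EY=NG(\theta).\tag{B1}$$

*Necessity.* For a balanced sequence, $\mathbb E\log\mathcal Z=\bar S-NG$ is bounded. Eq. (A.2) gives

$$\log\nu_N(B(0,1))-V-C\le\log\mathcal Z\le V+\log\int e^{-|h|^2/8}d\nu_N .$$

The left inequality bounds $\nu_N(B(0,1))$ for every choice of $\theta$. With Eq. (A.1) this yields

$$\nu_N(B(0,r))\le C(1+r)^D.\tag{B2}$$

The right inequality bounds the integral below by a positive constant. By Eq. (B2), the region $|h|>R$ contributes less than half of that constant when $R$ is large. This proves Eq. (3).

*Sufficiency.* Eq. (3) implies Eq. (B2). By Eq. (A.2), $|\log\mathcal Z|\le V+C$, and the posterior has density at most $Ce^{2V-|h|^2/8}$ with respect to $\nu_N$. Thus $\langle e^{|h|^2/16}\rangle\le Ce^{2V}$. By Jensen's inequality, $\langle e^{|h|^2/\sigma^2}\rangle\le2$ with $\sigma^2=C(1+V)$.

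Any variable $\zeta$ with $\langle e^{\zeta^2/s^2}\rangle\le2$ satisfies

$$\big|\log\langle e^{-\zeta}\rangle+\langle\zeta\rangle-\tfrac12\operatorname{Var}\zeta\big|\le Cs^3 .$$

For $s\le1$ this is Taylor's theorem for the cumulant generating function. For $s\ge1$ each term is $O(s^2)$. Apply the bound to $\zeta=\lambda_h(X_i)$ with $s=\sigma M(X_i)/\sqrt N$, and sum over $i$:

$$Y=-\langle\Lambda\rangle+\tfrac14\langle\!\langle\rho_N(h,h')^2\rangle\!\rangle+O\Big(\sigma^3N^{-3/2}\sum_iM(X_i)^3\Big).\tag{B3}$$

Here $h,h'$ are independent posterior draws, and

$$\rho_N(h,h')^2=\sum_i(\lambda_h-\lambda_{h'})^2(X_i)\le|h-h'|^2\,\frac1N\sum_iM(X_i)^2 .$$

Also $|\langle\Lambda\rangle|\le V+C\sigma^2$. Therefore *all moments of $\log\mathcal Z$, $Y$ and $S$ are bounded uniformly in $\theta$ and large $N$*. In particular the sequence is balanced.

The last two assertions of the theorem follow from Eqs. (3) and (A.1). The balls of radius $R/\sqrt N$ around a maximal separated set have bounded overlap, and they cover $\Theta$ if $R\ge1$. ∎

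## Appendix C: The limit of the entropy

**Lemma 2.** *Let $(w_N)$ be balanced and $\theta_N\in\Theta$. Every subsequence has a further subsequence with the following properties.*

1. *$\theta_N\to\theta_*$, $T_N\to T$, and $\nu_N\to\nu$ vaguely on $\mathcal C$.*
2. *The measure $\nu$ is supported in $T$ and has polynomial growth. Moreover $\nu(B(h,R+1))\ge c$ for every $h\in T$.*
3. *Under $\theta_N$, the vector $(S,\log\mathcal Z,\max\Lambda)$ converges in law, with all moments, to $(S_\infty,\log\mathcal Z_\infty,\max_T[W(h)-|h|^2/2])$. The convergence is joint with that of $\Lambda(h_N)$ whenever $T_N\ni h_N\to h$.*

*Proof.* Items 1 and 2 follow from compactness and Eqs. (3) and (B2).

Let $q_N=q(\cdot|\theta_N)$. We have $h=2\sqrt{Nq_N}\,(e^{\lambda_h/2}-1)$ and $\mathbb Ee^{\lambda_h}=1$. Taylor's theorem and (A2) therefore give, for bounded $h$,

$$\big|\sqrt{Nq_N}\,\lambda_h-h\big|=O(N^{-1/2}),\qquad N\,\mathbb E\lambda_h=-\tfrac12|h|^2+O(N^{-1/2}).$$

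At finitely many convergent points, Lyapunov's theorem now gives $\Lambda\Rightarrow W-|\cdot|^2/2$. Chebyshev's inequality gives $\rho_N(h,h')\to|h-h'|$ in probability.

The quantities $\mathcal Z$, $\mathcal Z\langle\Lambda\rangle$ and $\mathcal Z^2\langle\!\langle\rho_N^2\rangle\!\rangle$ are integrals against $\nu_N$ or $\nu_N\otimes\nu_N$. By Eqs. (A.2) and (B2), the contribution from outside $B(0,r)$ is uniformly small in probability for large $r$. With high probability the maximum of $\Lambda$ is attained inside this ball.

Take a finite $\epsilon$-net $\{h_j\}$ of $T\cap B(0,r+1)$, and points $h_{j,N}\in T_N$ converging to $h_j$. Choose continuous functions $\chi_j\ge0$ supported in $B(h_j,2\epsilon)$, whose sum is at most one and equals one near $T\cap B(0,r)$. Replace $\nu_N$ by $\sum_j\nu_N(\chi_j)\delta_{h_{j,N}}$, and take the maximum over the points $h_{j,N}$ only. Do the same for $\nu$.

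By Lemma 1 and the Lipschitz bound on $\rho_N$, the errors are small in probability, uniformly in large $N$, when $r$ is large and then $\epsilon$ is small. The discretized quantities converge by the finite-dimensional limits above.

The remainder in Eq. (B3) tends to zero, so

$$Y\Rightarrow-\langle W(h)-\tfrac12|h|^2\rangle+\tfrac12\big(\langle|h|^2\rangle-|\langle h\rangle|^2\big).$$

This gives Eq. (4). Moments converge by Appendix B and the bound $0\le\max\Lambda\le V$. ∎

## Appendix D: Proof of Theorem 3

Suppose that $S_\infty=0$ almost surely. For $e\in H$, put $W_t(h)=W(h)+t\,e\cdot h$. By the Cameron–Martin theorem, the law of $W_t$ is absolutely continuous with respect to that of $W$. So almost surely, Eq. (4) evaluated at $W_t$ vanishes for all rational $t$ and all $e$ in a countable dense set. By continuity it vanishes for all real $t$. Fix such a path, also satisfying Lemma 1, and such an $e$.

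*The partition function has no zeros.* Write $\mu_t(dh)=e^{W_t(h)-|h|^2/2}\nu(dh)$ and define

$$z(t)=\int d\mu_t,\qquad a(t)=\int\big(W_t(h)-|h|^2\big)\,d\mu_t,\qquad b(t)=\frac12\iint h\cdot h'\,d\mu_t\,d\mu_t .$$

By Lemma 1 and polynomial growth, these are entire functions of $t$, and $|z(t)|\le Ce^{C|t|^2}$. On the real axis, the vanishing of Eq. (4) reads $\log z=a/z+b/z^2$. Hence

$$\frac{z'}z=\Big(\frac az+\frac b{z^2}\Big)'$$

as meromorphic functions on $\mathbb C$. The derivative of a meromorphic function has no residues. At a zero of $z$, the left side has residue equal to the multiplicity. So $z$ has no zeros.

*The posterior is Gaussian.* By Hadamard's theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. Since $z(t)/z(0)=\langle e^{t\,e\cdot h}\rangle$, the posterior law of $e\cdot h$ is Gaussian, possibly degenerate. By density this holds for every $e\in H$.

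The posterior is thus a Gaussian measure on $H$, and its support is a closed affine subspace $L$. It has a positive density with respect to $\nu$, so $L=\operatorname{supp}\nu$. Since $L\subset\mathcal C$ is locally compact, it has finite dimension $k$.

*The density is constant.* Write $L=h_0+L_0$ with $h_0\perp L_0\cong\mathbb R^k$. Almost surely $W(h_0+u)=W(h_0)+x\cdot u$ for all $u\in L_0$, where $x$ is standard normal. The terms involving $h_0$ cancel in Eq. (4), leaving

$$S_\infty=\psi-x\cdot\nabla\psi+\Delta\psi+\tfrac12|\nabla\psi|^2,\qquad\psi(x)=\log\int e^{x\cdot u-|u|^2/2}\,\nu(h_0+du).$$

The posterior is a nondegenerate Gaussian on $L$ for some $x$. Therefore $\psi(x)=\frac12x^{T}Ax+\beta\cdot x+\gamma$ with $A$ positive definite, and

$$S_\infty=\tfrac12x^T(A^2-A)x+\beta^TAx+\gamma+\operatorname{tr}A+\tfrac12|\beta|^2 .$$

This vanishes identically exactly when $A=I$, $\beta=0$ and $\gamma=-k$. By uniqueness of the Laplace transform, $\nu=\nu_L$. The same calculation proves the converse. ∎

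## Appendix E: Proofs of Theorem 2 and its corollaries

### 1. Completeness

Put $\Phi(u)=\mathbb E[S_\infty e^{W(u)-|u|^2/2}]$, and let $H_0\supset T$ be a closed subspace. *If $\Phi$ vanishes on a nonempty open subset of $H_0$, then $S_\infty=0$ almost surely.*

Indeed, $\Phi$ is analytic along lines, so it vanishes on all of $H_0$. The variables $e^{W(u)}$, $u\in H_0$, span a dense subspace of the square-integrable functions of $W|_{H_0}$, and $S_\infty$ is one of these functions.

### 2. Part (i)

If $\chi^2\le\eta/N$, the likelihood ratio of $N$ observations has second moment at most $e^\eta$. Cauchy–Schwarz then shows that (a) implies (b).

Conversely, assume (b). Take $\theta_N\in\Gamma$ and a subsequence as in Lemma 2, and write $q_*=q(\cdot|\theta_*)$. Then $T\subset H_0=\theta_*^\perp$, because $h\cdot\theta_N=-|h|^2/(2\sqrt N)$ on $T_N$.

Let $g$ be bounded, with $\int gq_*=0$ and $\int g^2q_*<\eta$. Set

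$$p_N=q_N\Big[1+N^{-1/2}\Big(g-\int gq_N\Big)\Big].$$

These densities are allowed in (b) for large $N$. The central limit argument of Lemma 2 applies to their log-likelihood ratio. It converges, jointly with $S$, to $W(u)-|u|^2/2$ with $u=g\sqrt{q_*}$. The moment bounds give $\bar S(p_N)\to\Phi(u)$, so $\Phi(u)=0$.

These vectors $u$ are dense in a ball of $H_0$, and $\Phi$ is continuous. Hence $S_\infty=0$, and $\mathbb E_{\theta_N}S^2\to0$ along the subsequence. The points $\theta_N$ and the initial subsequence were arbitrary, so (a) holds.

### 3. Necessity of flatness

Assume (a), and let $T=\lim(\Theta-\theta_j)/r_j$ be a blow-up along $\Gamma$. For $t>0$, use the sample sizes $N_j=\lceil t^2/r_j^2\rceil$, so that $T_{N_j}\to tT$. By Lemma 2 and Theorem 3, a limit of the priors is supported on an affine subspace of $tT$. This subspace comes within $R+1$ of every point of $tT$. Thus there are finite-dimensional affine subspaces $L_t$ with

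$$L_t\subset T\subset L_t+B\big(0,(R+1)/t\big).$$

Any two of them lie within bounded distance of each other, so all are translates of one linear subspace. Since $0\in T$ and $T$ is closed, letting $t\to\infty$ shows that $T$ is that subspace.

The inclusions now force $L_t=T$. Hence *every limit $\nu$ along $\Gamma$ equals $\nu_T$*.

### 4. Sufficiency of flatness

We work on $\Theta_N=\sqrt N\,\Theta$. Let $\{y_j\}$ be a maximal $1$-separated subset, and put

$$\chi_j(y)=\frac{(2-|y-y_j|)_+}{\sum_l(2-|y-y_l|)_+}.$$

On $\Theta_N$ the denominator lies between $1$ and a constant. Among affine subspaces $L\ni y_j$ of dimension at most $D$, choose $L_j$ to minimize, within $1/N$, the error

$$\sup_{y\in\Theta_N\cap B(y_j,3)}\operatorname{dist}(y,L)+\sup_{y\in L\cap B(y_j,3)}\operatorname{dist}(y,\Theta_N).$$

Let $\pi:H\to\Theta_N$ be a Borel nearest-point map. Define $w_N$, in these rescaled coordinates, as

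$$\sum_j\chi_j\cdot\pi_*\big(\nu_{L_j}|_{B(y_j,3)}\big).$$

Each term has bounded mass and is supported in $B(y_j,2)$. Its mass is also bounded below, because $\pi$ maps $B(y_j,\frac12)$ into $B(y_j,1)$, where $\chi_j\ge1/C$. By Theorem 1 the sequence is balanced. It does not depend on $\Gamma$.

Suppose that $\Theta$ is flat along $\Gamma$. Take $\theta_N\in\Gamma$ and a subsequence as in Lemma 2, so that $T$ is linear. Recenter at $\theta_N$ and pass to a further subsequence on which the points $y_j$ converge locally.

For each such $j$, the competitor $y_j+T$ has error tending to zero, and therefore so does $L_j$. It follows that $L_j\to T$, with equal dimensions for large $N$. Also, $\pi$ moves the points of $L_j\cap B(y_j,3)$ by $o(1)$. The $\chi_j$ converge to a partition of unity on $T$. Thus $\nu=\nu_T$, and $S_\infty=0$ by Theorem 3. Lemma 2 gives (a).

### 5. Part (iii)

We first define $k(\theta)$. The closed subsets of $\mathcal C$ containing $0$ form a compact metrizable space. In it, the linear subspaces of dimensions $0,\dots,D$ form disjoint compact sets. By flatness, $(\Theta-\theta)/r$ approaches their union as $r\to0$, uniformly in $\theta\in\Gamma$. It depends continuously on $r$, so below a fixed $r_0$ it stays near just one of these sets. We call the corresponding dimension $k(\theta)$.

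Along any subsequence from Lemma 2 with $\theta_N\in\Gamma$, we have $\nu=\nu_T$, and $k=\dim T$ equals $k(\theta_N)$ for large $N$. This gives the first limit.

Write $W(h)=x\cdot h$ on $T$. Then $\log\mathcal Z_\infty=|x|^2/2-k$, and the maximum of $W(h)-|h|^2/2$ is $|x|^2/2$. This gives the second limit. Finally, $NG=\bar S-\mathbb E\log\mathcal Z\to k/2$. ∎

### 6. Corollary 1

Take $\theta_N=\theta$ and a subsequence as in Lemma 2. For $h\in T$, choose $h_N\in T_N$ converging to $h$. By Le Cam's third lemma, the law of $S$ under $\theta+h_N/\sqrt N$ converges to the law of $S_\infty$ tilted by $e^{W(h)-|h|^2/2}$. The moment bounds of Appendix B hold at every point of $\Theta$, so $\bar S(\theta+h_N/\sqrt N)\to\Phi(h)$.

Thus $\Phi=0$ on $T$, which has interior in $H_0$. Completeness gives $S_\infty=0$, and hence (a). By Theorem 2, $T$ is linear, so $T=H_0$. ∎

### 7. Corollary 2

Let $T'_N=\sqrt N(\Theta'-\theta)$. By Appendix B, the posterior mass of $\Theta'$ is at most $Ce^{2V}\int_{T'_N}e^{-|h|^2/8}d\nu_N$. Along subsequences, $\nu_N\to\nu_T$ and $T'_N$ converges to a proper subspace of $T$. That subspace is $\nu_T$-null, so the integral tends to zero by Eq. (B2). ∎

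## Appendix F: Proof of Theorem 4

Let $\mathcal L$ be the generator of the Markov chain in class (D). In class (G), let $\mathcal L=\Delta_y-y\cdot\nabla_y$, whose semigroup replaces $v$ by $e^{-t}v$. Write $\mathcal L_i$ for its action on the $i$th observation.

In class (G), we take densities with respect to the input law times the standard normal law. Then $Z$ is the Laplace transform, in the variables $y_i$, of a finite measure with bounded support. So $\log Z$ grows at most linearly and has bounded first and second derivatives in these variables. This justifies the differentiations below.

The semigroup preserves the model, so $\bar S$ vanishes along each of its orbits. Differentiating at $t=0$ and using symmetry gives $\mathbb E_\theta\mathcal L_1S=0$. Integrating over the prior gives

$$\int Z(x^N)\,\mathcal L_1S\,dx^N=0 .$$

By Eq. (2), $S=\log Z(x^{\ne1})-\sum_{j\ge2}\log q(x_j|x^{\ne j})$. The first term does not depend on $x_1$, and the others contribute equally to the integral. Put $p=q(x_2|x^{\ne2})$. Since $\int p\,dx_2=1$, we have $\int\mathcal L_1p\,dx_2=0$. Therefore

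$$0=(N-1)\int Z(x^{\ne2})\,\big[\mathcal L_1p-p\,\mathcal L_1\log p\big]\,dx^N .$$

In class (G), the bracket equals $|\nabla_{y_1}p|^2/p$. In class (D), with jump rates $c(x_1,x_1')$, it equals

$$\sum_{x_1'}c(x_1,x_1')\,p\,\Big[\frac{p'}p-1-\log\frac{p'}p\Big],$$

where $p'$ is $p$ with $x_1$ replaced by $x_1'$. Both expressions are nonnegative, so both vanish almost everywhere. In class (D), irreducibility shows that $p$ does not depend on $x_1$. In class (G), $p$ does not depend on $y_1$.

Write $r=(x_3,\dots,x_N)$. Integrating $Z(x_1,x_2,r)=p\,Z(x_1,r)$ over $x_1$, or over $y_1$ in class (G), gives $p=Z(x_2,r)/Z(r)$. Hence

$$Z(x_1,x_2,r)\,Z(r)=Z(x_1,r)\,Z(x_2,r).$$

Integrating $x_1$ and $x_2$ over an event $A$ shows that $q(A|\theta)$ has posterior variance zero given $r$. Applying this to a countable generating algebra, we find that the posterior given $r$ is concentrated on one distribution $q_r$.

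In class (G) all likelihoods are positive, so the prior is also concentrated on $q_r$.

In class (D), $q_r(x)=Z(x,r)/Z(r)>0$ for all $x$. The prior has an atom at $q_r$, and this atom survives in every posterior. So $q_r$ does not depend on $r$. The prior is a weighted sum of these posteriors, and is therefore concentrated on $q_r$.

Finally, a mass $m$ on one distribution has $S=\log m$, so $m=1$. ∎

## Appendix G: Verification of the hypotheses

It suffices to find a size $\delta>0$ for each pair of distinct densities $q,q'$ with two properties:

- $|\log q-\log q'|\le M\delta$, where $M$ has uniformly bounded moments of every order;
- every sequence of functions $(\sqrt q-\sqrt{q'})/\delta$ has a subsequence with a nonzero limit in $L^2$.

The second property gives $\delta\asymp|\theta-\theta'|$, and (A1) and (A2) follow.

*Exponential families.* Let $\delta$ be the distance between natural parameters, and $M=C(1+|t(x)|)$ with $t$ the sufficient statistic. The second property holds because the map from the natural parameter to $\sqrt q$ is an injective $C^1$ immersion into $L^2$.

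*Normal mixtures.* Let the means lie in $[-a,a]$, and let $\phi$ be the standard normal density. Then $q-q'=\phi*\tau$ for a signed measure $\tau$ with at most $2m$ atoms. Put $\delta=\max_{j<2m}|\int b^j\,\tau(db)|$. Newton interpolation at the atoms gives

$$\Big|\int f\,d\tau\Big|\le C\delta\,\|f\|_{C^{2m-1}[-a,a]} .$$

Since $q,q'\ge c\,e^{-a|x|}\phi(x)$, the first property holds with $M=Ce^{(2a+1)|x|}$.

Along a subsequence, $q$ and $q'$ converge and $\tau/\delta$ converges to a compactly supported distribution. This distribution is nonzero, since one of its moments has modulus one. Its convolution with $\phi$ is also nonzero, as one sees from the Fourier transform. Dominated convergence gives the second property.

*Analytic regression.* Let $y=f(\vartheta,z)$ plus standard normal noise, with $f$ analytic near the product of the parameter box and the input box. Put $g=f(\vartheta,\cdot)-f(\vartheta',\cdot)$ and $\delta=\sup|g|$. The first property holds with $M=C(1+|y|)$.

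We claim that $\sup|\nabla_zg|\le C\delta$. Otherwise the bounded subanalytic set

$$\{(\vartheta,\vartheta',\epsilon):\ 0<\delta\le\epsilon\sup|\nabla_zg|,\ \epsilon\le1\}$$

has a limit point with $\epsilon=0$. By the curve selection lemma, any limit point of a subanalytic set is reached from within the set by an analytic arc [17]. Along this arc, $g=t^j(g_*+O(t))$ in $C^1$ with $g_*\not\equiv0$. Then $\sup|\nabla_zg|/\delta$ stays bounded, which is a contradiction.

By the Arzelà–Ascoli theorem, $g/\delta$ has uniformly convergent subsequences, and their limits have supremum one. Up to a constant factor,

$$\frac{\sqrt q-\sqrt{q'}}\delta=\frac g\delta\int_0^1\partial_v\sqrt{\phi(y-v)}\,\Big|_{v=f(\vartheta',z)+sg(z)}\,ds .$$

After the parameters are also made to converge, this has a nonzero limit in $L^2$. ∎

## References

1. C. H. LaMont and P. A. Wiggins, *On the correspondence between thermodynamics and inference*, arXiv:1706.01428.
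2. C. H. LaMont and P. A. Wiggins, *An objective prior that unifies objective Bayes and information-based inference*, arXiv:1506.00745.
3. C. E. Kenig and T. Toro, *Harmonic measure on locally flat domains*, Duke Math. J. **87** (1997).
4. M. Stone, *An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion*, J. R. Stat. Soc. B **39** (1977).
5. K. P. Burnham and D. R. Anderson, *Multimodel inference: understanding AIC and BIC in model selection*, Sociol. Methods Res. **33** (2004).
6. E. Fong and C. Holmes, *On the marginal likelihood and cross-validation*, arXiv:1905.08737.
7. S. Watanabe, *Algebraic Geometry and Statistical Learning Theory* (Cambridge, 2009).
8. S. Watanabe, *Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory*, J. Mach. Learn. Res. **11** (2010).
9. H. Chernoff, *On the distribution of the likelihood ratio*, Ann. Math. Stat. **25** (1954); M. Drton, *Likelihood ratio tests and singularities*, Ann. Stat. **37** (2009).
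10. X. Liu and Y. Shao, *Asymptotics for likelihood ratio tests under loss of identifiability*, Ann. Stat. **31** (2003); E. Gassiat and R. van Handel, *The local geometry of finite mixtures*, Trans. Amer. Math. Soc. **366** (2014).
11. S. Ghosal, J. K. Ghosh and R. V. Ramamoorthi, *Non-informative priors via sieves and packing numbers*, in *Advances in Statistical Decision Theory and Applications* (Birkhäuser, 1997).
12. H. Cramér, *Über eine Eigenschaft der normalen Verteilungsfunktion*, Math. Z. **41** (1936).
13. Y. Zhang, *Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity*, arXiv:2609.15048.
14. T. Austin, *Multi-variate correlation and mixtures of product measures*, arXiv:1809.10272.
15. E. Carlen, E. Lieb and M. Loss, *A sharp analog of Young's inequality on $S^N$ and related entropy inequalities*, J. Geom. Anal. **14** (2004); J. Bennett, A. Carbery, M. Christ and T. Tao, *The Brascamp–Lieb inequalities: finiteness, structure, and extremals*, arXiv:math/0505065.
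16. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, 1996).
17. H. Hironaka, *Subanalytic sets*, in *Number Theory, Algebraic Geometry and Commutative Algebra* (Kinokuniya, 1973).
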